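# THE COMPLEXITY OF PROPERLY LEARNING MIXTURES OF UNIFORM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known efficient algorithms for learning a mixture of $k$ uniform distributions on the line return a step function. We determine the cost of returning a mixture of $k$ uniform distributions instead. Error $\epsilon$ can be achieved with $O(k/\epsilon^2)$ samples in time $2^{\tilde O(1/\sqrt\epsilon)}k^{O(1)}$, with no assumption on the weights, lengths or overlaps of the components. Under the Exponential Time Hypothesis, the square root cannot be replaced by any smaller power. Thus polynomial time suffices down to error about $1/\log^2k$, and no further.

For axis-aligned rectangles in $\mathbb R^2$ the problem is much harder. It is NP-hard already at error $c/\log k$, and under the same hypothesis any algorithm that is polynomial in $k$ must be doubly exponential in $1/\epsilon$.

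## 1. Introduction

A mixture model serves two purposes. It approximates the distribution of a data set, and it explains the data as coming from a small number of sources. Algorithms with provable guarantees often achieve the first purpose by giving up the second.

A *mixture of $k$ uniform distributions* is a convex combination of the uniform densities on at most $k$ intervals, which may overlap. Chang and Kannan [12] studied how to learn such a density $F$ from samples, to within $L^1$ distance $\epsilon$. They noted that different mixtures can have the same density, and therefore worked with $F$ as a step function with at most $2k-1$ steps. Later algorithms do the same [1, 17]. Read as a mixture, even the exact step function may have nearly twice as many components as necessary, and none of them overlap.

The lack of uniqueness prevents us from recovering the original components, but it does not prevent us from finding *some* $k$ components that explain the data. An algorithm that does so is called *proper*. Our question is: how much time does proper learning take?

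The difficulty is to decide which upward jumps of $F$ belong with which downward jumps. Exhaustive search takes time exponential in $k$. We show that the exponential dependence can be moved from $k$ to $\epsilon$, and we find its exponent.

We now outline the algorithm. The heights of the components can be rounded to multiples of a common unit so that the errors do not accumulate. If $F$ is at most $O(1/\epsilon)$ units tall, the components above a point then form a partition of an integer of size $O(1/\epsilon)$, and there are only $2^{O(1/\sqrt\epsilon)}$ such partitions. In general $F$ takes values on many scales and no single unit will do. We give each component a unit determined by the *lowest value of $F$* on its interval. At any point only $O(\log(1/\epsilon))$ units matter. Components with smaller units can wait until $F$ comes back down, so a sweep along the line can keep them on a stack. We optimize over all such sweeps by a context-free shortest path computation.

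For the lower bound on the line, we encode a formula with $M$ clauses in a unimodal density that is only $M^{2+\eta}$ units tall. In the plane we use a different phenomenon. A chain of $O(\log M)$ rectangles of roughly equal area can carry one bit over a distance $M^{O(1)}$, and such chains cross without interacting.

### 1.1. Our Results

Below, ETH is the Exponential Time Hypothesis for randomized algorithms.

1. In Section 3, we give a proper learning algorithm that uses $O(k/\epsilon^2)$ samples and time
$$(2/\epsilon)^{O(\min\{k,\,1/\sqrt\epsilon\})}\,k^{O(1)}.$$
It also tolerates densities that are only close to mixtures.
2. In Section 4, we show that under ETH no proper learning algorithm runs in time $2^{O((k+1/\sqrt\epsilon)^{1-\eta})}$, for any $\eta>0$. This remains true if $(1+\delta)k$ components are allowed, for some $\delta=\delta(\eta)>0$. We also show that error $(\log k)^{-a}$ is achievable in polynomial time when $a<2$ and, under ETH, is not when $a>2$.
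3. In Section 5, we show that properly learning mixtures of $k$ axis-aligned rectangles is NP-hard at error $c/\log k$. Under ETH it cannot be done in time $2^{2^{c/\epsilon}}k^{O(1)}$. Here $c>0$ is an absolute constant.

### 1.2. Related Work

*Learning step functions.* The streaming algorithms of [12] were improved by Guha and McGregor [17] and extended to $\mathbb R^d$ by Chang [11]. Acharya *et al.* [1] learn step functions with optimal sample size in nearly linear time. None of these algorithms is proper for mixtures.

*Proper learning.* Proper algorithms for mixtures of univariate Gaussians include [15, 22]. Like Li and Schmidt [22], we first learn improperly and then fit a mixture to the estimate. Their fitting step is exponential in $k$. For uniform components we know of no earlier proper algorithm that is polynomial in $k$ for every fixed $\epsilon$.

*Exact decompositions.* Writing an integer vector exactly as a sum of few weighted intervals has been studied in radiation therapy planning. The problem is strongly NP-hard [3] and APX-hard [4]. The connection with zero-sum sets of jumps, which Lemma 4.2 makes robust, comes from this literature. So does dynamic programming over integer partitions, which solves the exact problem when the entries are small [8, 10]; see also [9]. What we add on the algorithmic side is the multiscale rounding and the stack, which remove all dependence on the range of the density.

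*Lower bounds.* Chen, Jansen, and Zhang [13] encoded satisfiability in packing problems with numbers of nearly linear size. Chen, Tao, and Verschae [14] used progression-free sets to obtain a tight bound of the form $2^{(1/\epsilon)^{1/2\pm o(1)}}$ for a load balancing problem. Lemma 4.1 is a statement of the same kind, based on Behrend's sphere argument [5], and we prove it in the form we need. In the plane, hardness is known for covering polygons by rectangles [7] and for exact signed decompositions [20]. Those results do not address how much $L^1$ error the hardness survives.

## 2. Preliminaries

### 2.1. Structure of Mixtures

We write $\|\cdot\|$ for the $L^1$ norm and assume $0<\epsilon<1$. Step functions are nonnegative and have bounded support.

**DEFINITION 2.1.** *A $k$-sum is a function $\sum_{i=1}^k h_i\chi_{I_i}$, where the $I_i$ are intervals (axis-aligned rectangles in Section 5) and $h_i\ge0$. The terms are its components, and $h_i$ is the height of the $i$th component. We write $\mathrm{opt}_k(f)$ for the infimum of $\|f-g\|$ over $k$-sums $g$.*

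A mixture is a $k$-sum with integral 1. A *proper learner* receives $k$, $\epsilon$ and samples from a mixture $F$ of $k$ uniform distributions. With probability at least $2/3$, it outputs a mixture $G$ of $k$ uniform distributions with $\|F-G\|\le\epsilon$.

**LEMMA 2.2.** *If $f$ is a step function, then $\mathrm{opt}_k(f)$ is attained by a $k$-sum whose intervals are unions of consecutive steps of $f$.*

*Proof.* Truncate a $k$-sum $g$ to the union of the steps. Suppose that some of its endpoints lie at a point $z$ inside a step, and move all of these endpoints together. The error is an affine function of $z$ until $z$ meets another endpoint or an end of the step. Moving in a direction that does not increase the error therefore eliminates one such point $z$. Repeat until none is left. Finitely many choices of intervals remain, and for each the best heights solve a linear program. ∎

### 2.2. Tools

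**FACT 2.3** ([1]). *Let $F$ be a density on $\mathbb R$ at distance $\gamma$ from the step functions with $t$ steps. From $O(t/\epsilon^2)$ samples, in nearly linear time, one can compute a step function $f$ with $O(t)$ steps such that $\|F-f\|\le4\gamma+\epsilon$ with probability at least $9/10$.*

The next fact follows from the total unimodularity of interval matrices.

**FACT 2.4** ([18]). *Given intervals $I_i$ and reals $y_i\ge0$, there are integers $a_i\ge0$ such that, for every $x$, the sum $\sum_{i:x\in I_i}a_i$ is the floor or the ceiling of $\sum_{i:x\in I_i}y_i$.*

We use ETH in the following form [19]: no randomized algorithm decides the satisfiability of 3CNF formulas with $n$ clauses in time $2^{o(n)}$.

**FACT 2.5** ([6, 16, 23]). *There are constants $\delta_0>0$ and $B\ge2$ and a polynomial time map with the following properties. It sends a 3CNF formula with $n$ clauses to one with $M\le n(\log n)^{O(1)}$ clauses, in which each clause has three literals and each variable occurs at most $B$ times. Satisfiable formulas go to satisfiable formulas. Unsatisfiable formulas go to formulas in which every assignment violates at least $\delta_0M$ clauses.*

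We call the outputs *gap formulas*, and assume that $M$ is large. Deciding them is NP-hard, and under ETH it cannot be done in time $2^{O(M^{b})}$ for any $b<1$.

Our upper bound counts arithmetic operations and comparisons. On rational input, all numbers involved have polynomial length. In the lower bounds, a learner is a randomized Turing machine that reads digits of its samples on demand and outputs rational numbers.

Each reduction builds an explicit function $f$ and runs the learner, for its allotted time, on samples from $f/\|f\|$. It accepts if the output has the permitted number of components and error at most $\epsilon$. Both conditions can be checked in polynomial time.

## 3. A Proper Learning Algorithm

In this section we prove the following theorem.

**THEOREM 3.1.** *Given a step function $f$ with $m$ steps, one can find a $k$-sum $g$ with $\|f-g\|\le\mathrm{opt}_k(f)+\epsilon\|f\|$ in time $(2/\epsilon)^{O(\min\{k,1/\sqrt\epsilon\})}(km)^{O(1)}$.*

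### 3.1. The Algorithm

Scale $f$ so that $\|f\|=1$. Number the steps $x=1,\dots,m$, and let step $x$ have length $w_x$ and value $f_x$. Set
$$\alpha=1/\lceil 9/\epsilon\rceil,\qquad P=4/\alpha,\qquad L=\lceil\log_2(8/\alpha)\rceil .$$

Let $\Lambda$ be the union of the ranges $[\alpha/(k|I|),\,2k/|I|]$, where $I$ runs over the unions of consecutive steps and $|I|$ is its length. Define the *scales* $\lambda_1<\dots<\lambda_T$ greedily: $\lambda_1=\min\Lambda$, and $\lambda_{j+1}$ is the least element of $\Lambda$ that is at least $2\lambda_j$. The intervals $[\lambda_j,2\lambda_j)$ cover $\Lambda$, and $T=O(m^2\log(k/\alpha))$. Put $\lambda_0=0$.

The algorithm finds a cheapest run of the nondeterministic machine in Figure 3.1.

> **State:** a current step $x$ and a stack of *shelves* $1,\dots,\ell$, where $0\le\ell\le T$. Each shelf holds a multiset of positive integers with sum at most $P$. An integer $a$ on shelf $j$ has *height* $a\alpha\lambda_j$. The shelves $j>\ell-L$ are *visible*.
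>
> **Moves:**
> 1. *Open:* put an integer on a visible shelf. This may be done at most $k$ times in all.
> 2. *Close:* remove an integer from a visible shelf.
> 3. *Push* an empty shelf, or *pop* the top shelf if it is empty.
> 4. *Advance:* pay $w_x(|f_x-v|+\alpha\lambda_\ell)$, where $v$ is the total height on the visible shelves, and increase $x$ by one.
>
> A *run* starts at $x=1$ and ends at $x=m+1$, both times with no shelves.

FIG. 3.1. *The machine* SWEEP

### 3.2. Proof of Correctness

**LEMMA 3.2.** *A run of cost $C$ yields a $k$-sum $g$ with $\|f-g\|\le C$.*

*Proof.* Each opened integer gives a component of its height on the steps passed before it is closed. Shelf $j$ holds height at most $4\lambda_j$, so the hidden shelves hold at most
$$\sum_{1\le j\le\ell-L}4\lambda_j\le 8\cdot2^{-L}\lambda_\ell\le\alpha\lambda_\ell. \tag{3.1}$$
Hence each advance pays at least the error on its step. ∎

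**LEMMA 3.3.** *Some run has cost at most $\mathrm{opt}_k(f)+\epsilon$.*

*Proof.* Take an optimal $k$-sum as in Lemma 2.2. Its integral is at most 2, since $\mathrm{opt}_k(f)\le1$. Delete its components of integral less than $\alpha/k$, and call the result $g$. Then $\|f-g\|\le\mathrm{opt}_k(f)+\alpha$ and $\|g\|\le2$.

A remaining component on $I$ has height between $\alpha/(k|I|)$ and $2/|I|$. Considering the tallest component above a step, we see that every nonzero value of $g$ lies in $\Lambda$.

Define the *level* $\ell(x)$ of step $x$ by $\lambda_{\ell(x)}\le g(x)<2\lambda_{\ell(x)}$, with $\ell(x)=0$ if $g(x)=0$. The *class* of a component is the least level of a step in its interval. Let $g_j$ be the sum of the components of class $j$. It vanishes wherever $\ell(x)<j$.

CLAIM: $g_j<4\lambda_j$ everywhere.

*Proof of Claim.* A component of class $j$ that contains $x$ also contains a step of level $j$. It therefore contains the nearest such step at or to the left of $x$, or the nearest one to the right. The components containing any one step of level $j$ have total height less than $2\lambda_j$. This proves the claim.

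Apply Fact 2.4 to each class $j$, in units of $\alpha\lambda_j$, and discard components rounded to zero. We obtain functions $g'_j$ with $|g'_j-g_j|\le\alpha\lambda_j$ that vanish wherever $g_j$ does. Since $P$ is an integer, the claim shows that $g_j'$ is at most $P$ units tall.

Say that step $x$ *sees* class $j$ if $\ell(x)-L<j\le\ell(x)$. Each component contains a step that sees its class. Shrink the component so that it runs from the first such step to the last. This does not change $g_j'$ at any step that sees $j$.

Our run passes step $x$ with $\ell(x)$ shelves, and shelf $j$ holds the shrunken components of class $j$ that contain $x$. Between steps $x$ and $x+1$ it does the following, where $\ell(0)=\ell(m+1)=0$.

1. It closes the components that end at $x$. They are visible because of the shrinking.
2. It pushes or pops until there are $\ell(x+1)$ shelves. The popped shelves are empty, since no component of class above $\ell(x+1)$ contains $x+1$.
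3. It opens the components that begin at $x+1$, which are again visible.

Throughout, each shelf holds part of its contents at $x$ or part of its contents at $x+1$, so its sum never exceeds $P$.

By (3.1), the visible height $v$ at step $x$ satisfies
$$|v-g(x)|\le\sum_{j\le\ell(x)}\alpha\lambda_j+\alpha\lambda_{\ell(x)}\le3\alpha g(x).$$
The run therefore costs at most $\|f-g\|+4\alpha\|g\|\le\mathrm{opt}_k(f)+9\alpha$. ∎

**LEMMA 3.4.** *A cheapest run can be found within the time bound of Theorem 3.1.*

*Proof.* A *view* consists of $x$, $\ell$, the number of open moves made so far, and the contents of the visible shelves. An integer $p$ has at most $e^{\pi\sqrt{2p/3}}$ partitions [2], and at most $k$ integers are ever present. The number $N$ of views thus satisfies
$$N\le(m+1)(T+1)(k+1)\cdot\min\Big\{\big((P+1)e^{\pi\sqrt{2P/3}}\big)^L,\ (LP+1)^k\Big\}.$$
It suffices to give an algorithm that is polynomial in this bound.

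An *excursion* is a sequence of moves that starts and ends with the same number of shelves and never has fewer. It never exposes a shelf that was hidden at its start. Its legality, its cost and its final view therefore depend only on its moves and its initial view.

Every excursion has one of four forms:

- it is empty;
- it is a single open, close or advance;
- it is two excursions in succession;
- it is a push, an excursion and a pop.

In the last form, any shelf hidden by the push reappears unchanged at the pop. The final view is then determined by the initial view and the final view of the inner excursion.

Excursions are thus generated by a context-free grammar with one nonterminal for each pair of views and $O(N^3)$ productions, all of nonnegative cost. Knuth's algorithm [21] finds the least cost of a derivation from every nonterminal in time polynomial in the size of the grammar. With each nonterminal we store the $O(k)$ open and close moves of a cheapest derivation, together with their steps and shelves. A run is an excursion, so this yields a cheapest run and its $k$-sum. ∎

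The three lemmas prove Theorem 3.1.

**COROLLARY 3.5.** *Let $F$ be any density on $\mathbb R$. With $O(k/\epsilon^2)$ samples and time $(2/\epsilon)^{O(\min\{k,1/\sqrt\epsilon\})}k^{O(1)}$, one can find a mixture $G$ of $k$ uniform distributions such that $\|F-G\|\le18\,\mathrm{opt}_k(F)+\epsilon$ with probability at least $9/10$.*

*Proof.* Let $\gamma=\mathrm{opt}_k(F)$. Fact 2.3 gives $f$ with $\|F-f\|\le4\gamma+\epsilon$, so $\mathrm{opt}_k(f)\le5\gamma+\epsilon$. Theorem 3.1 then gives $g$ with $\|F-g\|\le9\gamma+O(\epsilon)$. Since $|\,\|g\|-1|\le\|F-g\|$, normalizing $g$ at most doubles the error. (If $g=0$, any mixture satisfies the doubled bound.) Finally, rescale $\epsilon$. ∎

REMARK. Theorem 3.1 applies equally to the output of the one-dimensional step function learner of [12]. It makes that algorithm proper with no further passes over the data, although the final computation uses more memory.

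## 4. Nearly Matching Bounds on Running Time

### 4.1. A Packing Problem with Small Numbers

Fix $0<\eta<1$. Implied constants in this section may depend on $\eta$. Let $c_0=\delta_0/B$.

**LEMMA 4.1.** *From a gap formula with $M$ clauses one can construct, in expected polynomial time, $\Theta(M)$ items and $\Theta(M)$ bins with positive integer sizes at most $M^{1+\eta}$, such that:*

1. *The items and the bins have the same total size.*
2. *If the formula is satisfiable, the items can be distributed so that every bin is exactly full.*
3. *Otherwise, however some of the items are distributed, at least $c_0M$ bins are not exactly full.*

*Proof.* We first pass to an orientation problem and then choose the sizes.

**An orientation problem.** Replace each clause $a\vee b\vee c$ by three constraints on the triples
$$(\neg a,y_1,y_2),\qquad(b,y_2,y_3),\qquad(\neg c,y_3,y_4),$$
where the $y_i$ are new variables. Each constraint requires exactly one true literal. The three can be met if and only if the clause is true. Let $d_x\le B$ be the number of occurrences of variable $x$ in the constraints.

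We build a graph whose vertices, called *gates*, have demands and whose edges, called *links*, have weights.

- A variable $x$ has two gates, one for $x$ and one for $\neg x$. Each has demand $d_x$, and they are joined by a *central* link of weight $d_x$.
- A constraint has two gates. The first has demand 1 and is connected to the gates of its three literals. The second has demand 2 and is connected to the gates of their negations.
- Each connection is a path of links $e_0,\dots,e_D$ of weight 1, numbered from the variable. Its inner vertices are *relay* gates of demand 1. The constant $D$ is chosen below.

Every gate has degree at most $A=B+1$. The total weight and the total demand both equal $9+6D$ times the number of constraints.

An orientation of the links *meets* a gate if the incoming weight equals the demand. Call a literal true if the central link points to its gate. That gate is met exactly when its other links all point outward if the literal is true, and all point inward if it is false. A met relay passes the direction on.

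Hence a satisfying assignment gives an orientation that meets every gate. Conversely, a constraint holds whenever its first gate and all gates on the three paths from it are met. Each gate is relevant to at most $B$ constraints. So if the formula is unsatisfiable, every orientation fails to meet at least $c_0M$ gates.

**Addresses.** Let $q=\lceil M^{1/D}\rceil$. Give each variable and each constraint an independent uniform *address* in $\{0,\dots,q-1\}^D$. A central link gets the address of its variable. On a path from a variable with address $a$ to a constraint with address $b$, link $e_j$ gets
$$(b_1,\dots,b_j,a_{j+1},\dots,a_D).$$

There are $O(q^D)$ links, each with a uniform address, and they split into $O(1)$ families within which the addresses are mutually independent. By the Chernoff bound, with high probability no address is used by more than $q$ links. We repeat the choice until this holds. We then give links with the same address distinct *serial numbers* below $q$.

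The *tag* of a link $e_j$ with address $u$ is an integer $t<(D+1)q^3$ encoding $j$, $u_j$, $u_{j+1}$ and its serial number. Here $u_0=u_{D+1}=0$, and $j=0$ for central links. Put
$$z(e)=\Big(1,\ t,\ t^2,\ \dots,\ t^A,\ \sum_iu_i^2,\ u_1,\dots,u_D\Big).$$

**Sizes.** A link $e$ of weight $\omega$ gives two items, $(z(e),0)$ and $(z(e),\omega)$. A gate of demand $d$ gives the bin $(\sum_e z(e),d)$, where the sum is over its links.

Read these vectors as integers in a mixed radix, with the first coordinate most significant. The radix of each other coordinate is one more than $A$ times its largest value in an item. All sizes are $O(q^{D+2+3A(A+1)/2})$. Since $A$ does not depend on $D$, this is at most $M^{1+\eta}$ for a large enough constant $D$.

Property 1 holds because the total weight equals the total demand. For property 2, put the larger item of each link in the bin to which the link points, and the smaller item in the bin at its other end.

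CLAIM: An exactly full bin contains one item from each link of its gate and nothing else. The last coordinates of these items add up to the demand.

*Proof of Claim.* Let the gate have degree $a\le A$. The leading digit shows that the bin holds at most $a$ items. Adding them causes no carries, so the vector sums agree and there are exactly $a$ items. Their tags have the same first $a$ power sums as the tags of the gate's links. By Newton's identities, the two multisets of tags are equal.

Suppose that the gate is not a relay, so that all its links have one address $u$. The addresses $u'$ of the items satisfy $\sum u'=au$ and $\sum|u'|^2=a|u|^2$, where $|\cdot|$ is Euclidean length. Hence $\sum|u'-u|^2=0$.

At the relay between $e_{j-1}$ and $e_j$, the two addresses can differ only in coordinate $j$. The tags fix that coordinate for both items, and the same argument applies to the other coordinates.

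In both cases the items have the correct addresses and serial numbers, and these identify the links. This proves the claim.

Given a distribution of items, orient each link toward an exactly full bin that holds its larger item, or away from one that holds its smaller item. These rules never conflict, and we orient the remaining links arbitrarily. By the claim, every gate with an exactly full bin is met. Property 3 follows. ∎

### 4.2. Main Theorem

Let there be $k$ items and $b$ bins, and put $V=k+b$. Place the items at the points $1,\dots,k$ and the bins at $k+1,\dots,V$. Let $f$ start at 0, rise at each item by its size, and fall at each bin by its size. Then $f$ is nonnegative and unimodal, it vanishes outside $[1,V]$, and $\|f\|=O(M^{3+\eta})$.

If the formula is satisfiable, $f$ is a $k$-sum: each item gives a component that ends at its bin.

**LEMMA 4.2.** *If the formula is unsatisfiable, every $k'$-sum $g$ satisfies*
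$$k'+2\|f-g\|\ge k+c_0M/2.$$

*Proof.* Truncate $g$ to $[1,V]$. For $1\le v<V$, choose a point $x_v\in(v,v+1)$ that is not an endpoint of a component and satisfies $|f-g|(x_v)\le\int_v^{v+1}|f-g|$. Let $x_0=0$ and $x_V=V+1$.

Write $\Delta_g(v)=g(x_v)-g(x_{v-1})$, and define $\Delta_f$ in the same way. Then $\Delta_f(v)$ is the signed size of the item or bin at $v$, and
$$\sum_v|\Delta_f(v)-\Delta_g(v)|\le2\|f-g\|. \tag{4.1}$$

Form a graph on $\{1,\dots,V\}$ with one edge, possibly a loop, for each component of $g$. The edge joins the indices of the windows $(x_{v-1},x_v)$ that contain its endpoints. The graph has at least $V-k'$ connected pieces, and $\Delta_g$ sums to zero on each.

Call a piece *balanced* if $\Delta_f$ also sums to zero on it. Since $\Delta_f$ is integral, (4.1) shows that at most $2\|f-g\|$ pieces are unbalanced.

Every balanced piece contains a bin. If it contains only one, its items fill that bin exactly. By Lemma 4.1, the number $t$ of such pieces is at most $b-c_0M$. Hence at most $t+(b-t)/2\le b-c_0M/2$ pieces are balanced, and
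$$k+b-k'\le b-c_0M/2+2\|f-g\|.\qquad∎$$

**THEOREM 4.3.** *For every $0<\eta<1$ there is a $\delta>0$ such that the following hold, even for learners that may output $(1+\delta)k$ components and even for unimodal mixtures.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no learner runs in time $(k/\epsilon)^{O(1)}$.*
2. *Under ETH, no learner runs in time $2^{O((k+1/\sqrt\epsilon)^{1-\eta})}$.*

*Proof.* Since $k=\Theta(M)$, we can fix $\delta$ with $\delta k\le c_0M/4$. Take $\epsilon=M^{-2-2\eta}$.

If the formula is satisfiable, $f/\|f\|$ is a mixture of $k$ uniform distributions. Otherwise, by Lemma 4.2, its distance from every mixture with at most $(1+\delta)k$ components is at least $c_0M/(8\|f\|)>\epsilon$. The learner therefore decides the gap formula with one-sided error. In the first case this takes polynomial time, and in the second it takes time $2^{O(M^{1-\eta^2})}$. ∎

**COROLLARY 4.4.** *Proper learning with error $(\log_2 k)^{-a}$ is possible in time $k^{O(1)}$ if $a<2$. Under ETH, it is impossible if $a>2$.*

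*Proof.* The first statement follows from Corollary 3.5. For the second, choose $\eta$ with $2+2\eta<a$, and let $r=2^{\lceil M^{(2+2\eta)/a}\rceil}$. Let $f_r$ consist of $r$ copies of $f$ separated by gaps of length $V$. If the formula is satisfiable, $f_r$ is an $rk$-sum.

Suppose that it is unsatisfiable, and let $g$ be an $rk$-sum. A component that meets two copies has at least a third of its mass where $f_r=0$. Deleting all such components therefore multiplies the error by at most 4. Summing Lemma 4.2 over the copies gives $8\|f_r-g\|\ge rc_0M/2$. The relative error thus exceeds $M^{-2-2\eta}\ge(\log_2 rk)^{-a}$.

A polynomial time learner would then decide gap formulas in time $(rk)^{O(1)}=2^{O(M^{(2+2\eta)/a})}$, contrary to ETH. ∎

## 5. Mixtures of Uniform Distributions in Two Dimensions

In this section the components are axis-aligned rectangles.

**THEOREM 5.1.** *There is a constant $c>0$ such that the following hold for mixtures of $k$ uniform distributions on axis-aligned rectangles in $\mathbb R^2$.*

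1. *Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner achieves error $c/\log k$ in time $k^{O(1)}$.*
2. *Under ETH, no proper learner runs in time $2^{2^{c/\epsilon}}k^{O(1)}$.*

### 5.1. The Construction

**The graph.** Let $\tau$ denote the size of a minimum vertex cover. From a gap formula, form the usual graph with a triangle for each clause and an edge between any two complementary literals. It has $O(M)$ edges, and its $\tau$ is $3M$ minus the largest number of simultaneously satisfiable clauses.

Replace each vertex of degree $d$ by a path of $2d-1$ *lower* vertices, attaching one of its edges to each odd-numbered vertex of the path. Then subdivide each original edge by two *upper* vertices.

Both changes repeat one standard operation: a vertex is replaced by a three-vertex path, and its edges are divided between the two ends. This operation raises $\tau$ by exactly one. Indeed, a cover of the new graph may be assumed to use either both ends or only the middle vertex.

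We obtain a graph $H$ with $n=O(M)$ vertices and a known number $\tau_0$. If the formula is satisfiable then $\tau(H)=\tau_0$, and otherwise $\tau(H)\ge\tau_0+\delta_0M$. Number the lower and the upper vertices separately, so that edges within a side join consecutive numbers. The remaining *cross* edges form a matching.

**Hubs and wires.** Let $s=10^4$, and let $R=2^{r+2}$ be the least power of two with $R\ge100sn$. Write $\langle a,b\rangle$ for the unit square with lower left corner $(a,b)$. Lower vertex $i$ has the *hub* $\langle si,-si\rangle$, and upper vertex $i$ has the hub $\langle R+si,R-si\rangle$.

Each edge becomes a *wire*. This is a staircase of rectangular *cells*, alternately *sinks* and *sources*, whose first and last sinks are the hubs of its endpoints. Any two consecutive cells form a rectangle.

- A lower edge has the sinks $\langle a,-a\rangle$ and sources $\langle a,-a-1\rangle$ between its hubs.
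- An upper edge has the sinks $\langle R+a,R-a\rangle$ and sources $\langle R+a+1,R-a\rangle$ between its hubs.
- A cross edge has its own grid, as follows.

Let $\mathbf p=(2,4,\dots,2^r,2^r,\dots,4,2)$, let $\mathbf p^{-1}$ be the sequence of reciprocals, and let $\mathbf 1$ be a sequence of ten ones. Starting with the column and row of the lower hub, the grid has
$$\text{column widths }(\mathbf 1,\ \theta\mathbf p,\ \mathbf p^{-1},\ \mathbf 1),\qquad\text{row heights }(\mathbf 1,\ \mathbf p^{-1},\ \theta'\mathbf p,\ \mathbf 1).$$
Since $\mathbf p$ sums to $R-4$, we can choose $\theta,\theta'\in[1/2,2]$ so that the last column and row meet in the upper hub. The sinks are the grid rectangles $(j,j)$ and the sources are $(j+1,j)$, with the column listed first. Call the columns and rows in the two middle groups *stretched*. Extend the grid at both ends by unit columns and rows.

Lower and upper wires have *value* 2, and cross wires have value 1. A hub's value is the sum of the values of its wires. Every other cell has the value of its wire. Let
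$$f=\sum_C\mathrm{value}(C)\,\chi_C,$$
where the sum is over all cells, and let $\sigma$ be the number of sources. Every cell has area $\Theta(1)$, so $\sigma$ and $\|f\|$ are both $\Theta(M\log M)$.

**LEMMA 5.2.** *The function $f$ is a $(\sigma+\tau(H))$-sum.*

*Proof.* Take a minimum vertex cover. Direct each edge toward its endpoint outside the cover if it has one, and arbitrarily otherwise. Join every source to the next sink in this direction, using the value of the wire as the height. All cells now have their correct values, except possibly the hubs in the cover. One more component completes each of these. ∎

### 5.2. Testing the Cells

We reduce $L^1$ approximation to a finite problem by choosing test points.

The *frame* of a cell is the $9\times9$ array of grid rectangles centered on it. We use the wire's own grid for a cell of a cross wire other than its hubs, and the unit grid for all other cells. Neighboring widths and heights have bounded ratios, so every rectangle of a frame has area $\Theta(1)$.

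A cross wire has two *corridors*: the horizontal strip within distance 100 of its lower hub, and the vertical strip within distance 100 of its upper hub. Since $\mathbf p^{-1}$ sums to less than 2, every frame of the wire lies in one of its corridors. Parallel corridors are disjoint, so each point of the plane lies in $O(1)$ frames.

A stretched column of width $w$ lies within horizontal distance $2w+12$ of a hub of its wire. If it meets the vertical corridor of another wire, then $w\ge s/3$. The vertical corridors of other wires then occupy at most $201(w/s+2)<w/2$ of its width. The same holds for stretched rows and horizontal corridors.

Choose a uniformly random coordinate in each column and each row. For a stretched column or row, choose it outside the parallel corridors of the other wires. For a unit column or row shared by several grids, use the same coordinate in all of them. Each rectangle of a frame now has a *test point*, whose distribution has density $O(1)$.

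The test points in the frames of a cross wire avoid both corridors of every other cross wire. Its frames meet lower and upper wires only in unit squares common to both grids, and the frames of lower and upper wires meet it only in such squares. This has two consequences.

- At the test point of a rectangle in a frame, $f$ equals the value of that rectangle, or 0 if it is not a cell.
- A frame contains the test point of a cell only if that cell is one of its 81 rectangles.

A *block* is a rectangular subarray of a frame that consists entirely of cells. A *junction* is a source of a cross wire next to a hub. Figure 5.1 shows the cells near a lower hub of degree three. Upper hubs give mirror images, and hubs of smaller degree give subsets of these pictures.

```
 s  t  .  .  .  T
 .  s  t  .  T  S
 .  .  s  H  J  .
 .  .  .  s  t  .
 .  .  .  .  s  t
```

FIG. 5.1. *A hub* H *and its junction* J. *The letters* s, t *are sources and sinks of value 2. The letters* S, T *are sources and sinks of value 1.*

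A block containing J lies in the row of three cells through J, the column of four cells through J, or the $2\times2$ array with top row H, J. Hence:

- **(B1)** A block without a junction is a single cell or two consecutive cells of a wire.
- **(B2)** A block with a junction contains no other source of value 1, and at most one sink of the junction's wire. The only other sink it can contain is the cell t adjacent to J.
- **(B3)** A block has at most four cells in any row or column, and all wires that meet it have a common endpoint.

### 5.3. Proof of the Lower Bound

**LEMMA 5.3.** *Every $k'$-sum $g$ satisfies $k'+O(\|f-g\|)\ge\sigma+\tau(H)$.*

*Proof.* Call a cell *good* if $|f-g|$ sums to less than $1/10$ over the test points of its frame, and *bad* otherwise. The test points have bounded density and the frames have bounded overlap. By Markov's inequality, the expected number of bad cells is $O(\|f-g\|)$. Fix test points for which this number, $\beta$, is $O(\|f-g\|)$.

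A component *covers* a grid rectangle if it contains its test point. Call a component *tame* if it covers some cell and covers no non-cell in that cell's frame. By (B3), the frame has a non-cell in each of the four directions from its center. A tame component therefore lies inside the frame, and the cells that it covers form a block.

Let $C$ be a good cell. A component that covers $C$ and is not tame contains a test point of the frame of $C$ at which $f=0$. It follows that
$$\text{the tame components covering }C\text{ have total height within }1/10\text{ of }\mathrm{value}(C).\tag{5.1}$$

We now give sources *owners*. For a good source of value 1, choose any tame component that covers it.

A source of value 2 shares a block with at most one junction. Suppose that the source is good, and that this junction is also good if it exists. Since $1.9>1.1$, (5.1) gives a tame component that covers the source and no junction. Choose it as the owner.

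All but $O(\beta)$ sources now have owners, and by (B1) and (B2) the owners are distinct. By (5.1), an owner's height exceeds the value of its source by less than $1/10$. Call the other tame components *spare*. There are at most $k'-\sigma+O(\beta)$ of them.

CLAIM: Every wire has a sink, possibly a hub, that is bad or is covered by a spare component.

*Proof of Claim.* Suppose that some wire has no such sink. By (B1) and (B2), an owner covers only sinks consecutive to its source, except that the owner of a junction may cover the adjacent sink of value 2. That owner is too low to satisfy (5.1) there by itself. Hence each inner sink of our wire is covered by the owner of one of its two neighbors in the wire.

Each of the two hubs is also covered by the owner of its neighbor in the wire. Otherwise it would receive height less than its value minus $8/10$ from the at most two other owners, contrary to (5.1).

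No owner covers two sinks of its own wire. But the wire has more sinks than sources, a contradiction. This proves the claim.

For each bad cell and each spare component, use (B3) to choose a vertex common to all wires that meet the cell or the component's block. By the claim, these vertices form a vertex cover. Thus $\tau(H)\le k'-\sigma+O(\beta)$. ∎

*Proof of Theorem 5.1.* Let $k=\sigma+\tau_0=\Theta(M\log M)$. If the formula is satisfiable, Lemma 5.2 shows that $f/\|f\|$ is a mixture of $k$ uniform distributions. Otherwise, Lemma 5.3 shows that its distance from every such mixture is $\Omega(M/\|f\|)=\Omega(1/\log k)$.

A proper learner with error $\epsilon=c_1/\log_2k$, for a small constant $c_1$, therefore decides gap formulas with one-sided error. This proves the first statement. If $c\le c_1/2$, then $2^{2^{c/\epsilon}}\le2^{\sqrt k}$, which proves the second. ∎

## 6. Conclusions and Further Research

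A mixture of uniform distributions on the line can be learned as a step function in nearly linear time. Learning it as a mixture needs no more samples, up to a constant factor. It does, however, cost a factor of $2^{(1/\epsilon)^{1/2+o(1)}}$ in time, and under ETH the exponent $1/2$ is optimal for algorithms polynomial in $k$.

Two questions remain. In the plane we have proved only a lower bound, and we do not know whether proper learning takes polynomial time for every fixed $\epsilon$. On the line, $2k-1$ components can be achieved in time $(k/\epsilon)^{O(1)}$ by fitting a step function, while $(1+\delta)k$ cannot unless $\mathrm{NP}=\mathrm{RP}$. It would be interesting to find the best constant between these.
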